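# SMOOTHED COMPLEXITY OF THE LOGARITHMIC BARRIER ALGORITHM FOR CONVEX POLYNOMIAL PROGRAMS WITHOUT SELF-CONCORDANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Newton steps needed to follow the trajectory of the logarithmic barrier algorithm when the barrier is not self-concordant. Take a convex polynomial program of degree $d$ with $n$ variables and $m$ constraints. Suppose that its strictly feasible set has diameter at most $1$ and contains a known ball of radius $\rho$, and that the objective varies by at most $1$ on it. If a random linear term of size $\sigma\le1$ is added to the objective, a short-step barrier algorithm solves the perturbed program to accuracy $\varepsilon$ in an expected $O\big(d^8n^3\sqrt m\,(\sigma\rho)^{-1}\log\frac{dm}{\rho\varepsilon}\big)$ steps. With restarts, the unperturbed program is solved in an expected number of steps polynomial in $n$, $m$, $d$ and $\log\frac1{\rho\varepsilon}$. Both results extend, with other constants, to analytic data and to constraints for which only a root of the slack is concave. In the latter case Karush-Kuhn-Tucker multipliers need not exist.

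**Keywords.** Logarithmic barrier, Newton's method, smoothed analysis, degenerate programs.

**Mathematics Subject Classification.** 90C25, 90C51, 90C60.

## Introduction

This paper concerns the work needed to follow a logarithmic barrier trajectory by Newton's method when neither the solution nor the barrier is regular. The program is

$$\begin{cases}\min f(x)\\ \text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\end{cases}\tag{1}$$

with $x\in\mathbb R^n$. Its penalized function is

$$\phi(r,x)=f(x)+rB(x),\qquad B(x)=-\sum_{i=1}^m\log(-g_i(x)),\tag{2}$$

and $x(r)$ denotes a minimizer of $\phi(r,\cdot)$. In its short-step form, the barrier algorithm alternates a small decrease of $r$ with one Newton step on $\phi(r,\cdot)$. Two kinds of hypotheses have been used to justify it, and we recall them in turn.

### 0.1. Regularity at the solution

Fiacco and McCormick [8] proved that $x(r)$ is differentiable up to $r=0$ under linear independence, strict complementarity and the second order sufficient condition. El Afia, Benchakroun, Dussault and El Yassini [7] observed that differentiability can persist when the set $\Lambda^*$ of Karush-Kuhn-Tucker multipliers is empty, and gave sufficient conditions for it. They took this as evidence that the algorithm is robust, and as a step toward algorithms for degenerate programs. One of their conditions is a positivity hypothesis along the trajectory, which makes $\nabla_x^2\phi$ invertible there.

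More recently, Basu and Mohammad-Nezhad [1] studied existence, convergence and reparametrization of trajectories of polynomial programs. It is also known that a generic linear objective gives good optimality conditions on a compact convex semialgebraic set [2]. None of these results counts Newton steps.

### 0.2. Regularity of the barrier

The standard way to count steps is due to Nesterov and Nemirovskii.

**Theorem 0.1** [17]**.** *Let $f$ be linear and let the strictly feasible set be bounded and convex. Suppose that $B$ is convex and that, for all strictly feasible $x$ and all $v$,*

(i) $|D^3B(x)[v,v,v]|\le2\,(v^T\nabla^2B(x)v)^{3/2}$;

(ii) $(\nabla B(x)^Tv)^2\le\nu\,v^T\nabla^2B(x)v$.

*Then $O(1+\sqrt\nu\log(r_0/r))$ Newton steps lead from a point close to $x(r_0)$ to a point close to $x(r)$.*

Condition (ii) holds with $\nu=m$ for all convex constraints. Condition (i), self-concordance, holds for convex quadratic constraints and, up to a factor, under the relative Lipschitz condition of [5, 14]. It forces $\nabla^2B$ to be nonsingular, so it already fails for $x_1^4+x_2^4\le1$.

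Without (i), trajectories of smooth convex programs can behave very badly [9]. The bounds available for Newton-type steps on (2) under Lipschitz hypotheses grow like powers of $1/\varepsilon$ [12, 13]. The following example has both kinds of degeneracy.

**Example 0.1.**

$$\begin{cases}\min\ x_3\\ \text{s.t.}\quad x_1^4+x_2^4-x_3^4\le0,\quad -x_3^3\le0,\quad x_3-1\le0.\end{cases}$$

The solution is the origin, where both active gradients vanish, so $\Lambda^*=\emptyset$. This remains true if $c^Tx$ is added to the objective with $|c|<1/2$. The trajectory lies on the $x_3$-axis, where $\partial^2\phi/\partial x_1^2=0$. Newton's step is therefore undefined at every point of the trajectory. However, the functions $(-g_i)^{1/4}$ are concave on the feasible set, so (ii) holds. □

We show that, for polynomial data, condition (i) can be replaced by a random linear perturbation of the objective. We assume that the feasible region is bounded and convex and contains a known ball, that $f$ is convex, and that each $(-g_i)^{1/\beta}$ is concave for some $\beta\ge1$. For convex constraints of degree at most $d$, with the normalization of the abstract, the results are as follows.

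- After a perturbation drawn uniformly from a ball of radius $\sigma$, a short-step algorithm with an adaptive decrease of $r$ takes an expected $O\big(d^8n^3\sqrt m\,(\sigma\rho)^{-1}\log\frac{dm}{\rho\varepsilon}\big)$ Newton steps, initialization included (Theorem 2.2).
- If this algorithm is restarted with new perturbations, rescalings and one auxiliary constraint, it solves the unperturbed program. The expected number of steps is polynomial in $n,m,d$ and $\log\frac1{\rho\varepsilon}$ (Theorem 2.3).
- A power of $1/\sigma$ is unavoidable for methods whose steps stay where the Hessian is comparable to its values on one trajectory, even for one quartic constraint in the plane (Appendix A2).

The ellipsoid method solves such programs in polynomially many steps [11], and every convex body has some self-concordant barrier [17]. The point here is that the classical barrier (2) suffices. To our knowledge, no bound polynomial in $n$, $m$ and $\log(1/\varepsilon)$ was known for Newton steps on (2) with general convex quartic constraints.

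Several ideas are borrowed. The perturbation model is the smoothed analysis of Spielman and Teng [19], applied to interior methods for linear programs in [6]. Counting steps by integrating a condition number along a path, and then averaging, comes from homotopy methods for polynomial systems [3, 18]. Sections of convex functions come from the theory of the Monge-Ampère equation [4]. That a convex function has a small Hessian on average is used, for instance, in [16]. Lemma 2.3 rests on Glaeser's argument for nonnegative functions [10].

Section 1 proves an averaging theorem for convex functions. Section 2 describes the algorithm and proves the complexity bounds, and Section 3 concludes. Appendix A1 contains the proofs of four lemmas and Appendix A2 the lower bound.

## 1. Preliminary results

We write $|\cdot|$ for the Euclidean norm. Let $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed and convex, and let $z$ be interior to its domain. The *section* of $\Psi$ at $z$ is

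$$S_\Psi(z)=\{v\mid \Psi(z+v)+\Psi(z-v)-2\Psi(z)\le1\}.$$

It is a closed, convex, symmetric neighborhood of $0$. It does not change when an affine function is added to $\Psi$.

**Lemma 1.1.** *If $z'\in z+\delta S_\Psi(z)$ with $0<\delta\le1/8$, then each of $S_\Psi(z)$ and $S_\Psi(z')$ is contained in $1+4\delta$ times the other.*

*Proof.* First let $\delta<1$ be arbitrary. We may assume $z=0$ and $\Psi\ge0=\Psi(0)$, so that $\Psi\le1$ on $S_\Psi(0)$. For $v\in S_\Psi(0)$, convexity gives

$$\Psi(z'\pm(1-\delta)v)\le\delta\Psi(z'/\delta)+(1-\delta)\Psi(\pm v).$$

The second difference of $\Psi$ at $z'$ along $(1-\delta)v$ is thus at most $1+\delta$. This difference is convex in the increment and vanishes at $0$. Hence $S_\Psi(z)\subset\frac{1+\delta}{1-\delta}S_\Psi(z')$.

In particular $z\in z'+\delta'S_\Psi(z')$ with $\delta'=\delta\frac{1+\delta}{1-\delta}$, and the same argument gives $S_\Psi(z')\subset\frac{1+\delta'}{1-\delta'}S_\Psi(z)$ when $\delta'<1$. For $\delta\le1/8$ both factors are at most $1+4\delta$. □

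Now let $\Psi$ be finite everywhere, with bounded sections $N(b)=S_\Psi(b)$. Suppose that it is of class $\mathcal C^2$ on an open set whose complement has measure zero. On that set, define

$$\Theta(b)=\inf\{\operatorname{tr}(Q\nabla^2\Psi(b))\mid Q\succeq uu^T\ \text{for all }u\in N(b)\}.$$

By Lemma 1.1, $\Theta$ is upper semicontinuous, hence measurable.

**Theorem 1.1.** *Let $U$ be a Euclidean ball of radius $R$, and let $0<\delta\le1/(96n)$. Suppose that $\delta|u|\le R/n$ for all $b\in U$ and $u\in N(b)$. Then the mean of $\Theta$ over $U$ is at most $15n^2/\delta$.*

*Proof.* Put $k=1+4\delta$ and $E(a)=a+k\delta N(a)$. We first bound the mean of $\Theta$ over $E(a)$, for any $a\in\mathbb R^n$.

Subtract an affine function so that $0\le\Psi\le1$ on $a+N(a)$, and let $u\in N(a)$, $u\neq0$. If $b\in E(a)$ then $b\pm u/2\in a+N(a)$. The one-sided derivatives of $s\mapsto\Psi(b+su)$ at $0$ therefore lie in $[-2,2]$. By monotonicity of the derivative, $\int u^T\nabla^2\Psi(b+su)u\,ds\le4$ along every chord of $E(a)$ parallel to $u$.

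Let $P$ be the $(n-1)$-dimensional volume of the projection of $E(a)$ on $u^\perp$. Then

$$\int_{E(a)}u^T\nabla^2\Psi\,u\le4|u|P,\qquad \operatorname{vol}E(a)\ge\frac{2\delta|u|P}{n}.$$

The second inequality holds because the chord length is a concave function on the projection, and is at least $2\delta|u|$ at its center. So the mean of $u^T\nabla^2\Psi\,u$ over $E(a)$ is at most $2n/\delta$.

Apply John's theorem [15] to the smallest ellipsoid containing $N(a)$. It gives points $u_j\in N(a)$ and weights $w_j>0$ with $\sum w_j=n$, such that $Q=\sum w_ju_ju_j^T$ satisfies $Q\succeq uu^T$ for all $u\in N(a)$. For $b\in E(a)$, Lemma 1.1 gives $N(b)\subset\frac32N(a)$. Thus $\Theta(b)\le\frac94\sum w_ju_j^T\nabla^2\Psi(b)u_j$, and

$$\frac1{\operatorname{vol}E(a)}\int_{E(a)}\Theta\le\frac{9n^2}{2\delta}.\tag{3}$$

Now let $b\in U$ and $a\in b+\delta N(b)$. Then $a$ lies in the concentric ball $U'$ of radius $(1+1/n)R$. By Lemma 1.1, $b\in E(a)$ and

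$$\operatorname{vol}E(a)\le k^{2n}\operatorname{vol}(\delta N(b))\le1.1\operatorname{vol}(\delta N(b)).$$

Exchanging the order of integration,

$$\int_U\Theta=\int_U\frac{\Theta(b)}{\operatorname{vol}(\delta N(b))}\int_{b+\delta N(b)}da\,db\le1.1\int_{U'}\frac1{\operatorname{vol}E(a)}\int_{E(a)}\Theta(b)\,db\,da.$$

The result follows from (3) and $\operatorname{vol}U'\le e\operatorname{vol}U$. □

## 2. Complexity of following the primal trajectories $x(r)$

Let $\mathcal V$ be the linear span of $f,g_1,\dots,g_m$ and the polynomials of degree at most $2$. The following hypotheses hold throughout this section.

**H₁:** $X$ is a nonempty bounded open convex set, and $f$ and the $g_i$ are of class $\mathcal C^4$ near $\bar X$. All $g_i$ are negative on $X$, and at each boundary point of $X$ one of them vanishes.

**H₂:** $f$ is convex on $X$, and there is $\beta\ge1$ such that each $(-g_i)^{1/\beta}$ is concave on $X$.

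**H₃:** there is $M\ge1$ such that, for all $p\in\mathcal V$ and $x,y\in X$, the function $h(s)=p(x+s(y-x))$ satisfies $\max_{[0,1]}|h^{(k)}|\le M^k\max_{[0,1]}|h|$ for $1\le k\le4$.

**H₄:** $X$ has diameter at most $1$ and contains the ball $|x|<\rho$, and $f$ varies by at most $1$ on $X$.

Problem (1) is understood as the minimization of $f$ over $\bar X$. If the $g_i$ are convex, $\bar X$ is the whole feasible set and $\beta=1$. Hypothesis H₄ is a normalization, and it implies $\rho\le1/2$. Example 0.1 satisfies H₂ with $\beta=4$, so the hypotheses allow $\Lambda^*=\emptyset$.

**Lemma 2.1.** *If $f$ and the $g_i$ are polynomials of degree at most $d$, with $d\ge2$, then H₃ holds with $M=2d^2$. If they are real analytic near $\bar X$, then H₃ holds with some finite $M$.*

We set

$$\nu=\beta m,\qquad A=12\beta M.$$

Write $B=-\beta\sum\log\gamma_i$, where $\gamma_i=(-g_i)^{1/\beta}$ is concave and nonnegative on $\bar X$. For $x\in X$, $y\in\bar X$ and $0\le s\le1/2$,

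$$(\nabla B(x)^Tv)^2\le\nu\,v^T\nabla^2B(x)v,\qquad\nabla B(x)^T(y-x)\le\nu,\qquad B(x+s(y-x))-B(x)\le2\nu s.\tag{4}$$

The first inequality follows from $\nabla^2B\succeq\beta\sum\nabla\gamma_i\nabla\gamma_i^T/\gamma_i^2$ and the Cauchy-Schwarz inequality. The second follows from $0\le\gamma_i(x)+\nabla\gamma_i(x)^T(y-x)$, and the third from $\gamma_i(x+s(y-x))\ge(1-s)\gamma_i(x)$.

### 2.1. Analysis of the Hessian near a point

Let $\psi=p+B$, where $p\in\mathcal V$ is convex on $X$, and put $\psi=+\infty$ outside $X$. For $x\in X$ define

$$D_x(v)=\psi(x+v)-\psi(x)-\nabla\psi(x)^Tv,\qquad K(x)=\{v\mid D_x(v)\le1\},\qquad S(x)=S_\psi(x).$$

Then $S(x)\subset K(x)$. Let $[\,\cdot\,]_x$ be the norm whose unit ball is $S(x)$, and let $\|v\|_x^2=v^T\nabla^2\psi(x)v$.

**Lemma 2.2.** *If $v\in K(x)$, then $\|v\|_x\le A$, $\ |D^4\psi(x)[v,v,v,v]|\le A^4$ and $[v]_x\le A$.*

So the Hessian is never large compared with the section. It may be much too small, and the next quantities measure this defect.

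**Definition 2.1.** When $H=\nabla^2\psi(x)$ is nonsingular, put

$$\kappa(x)=\max_{\|v\|_x=1}[v]_x^2,\qquad T(x)=\inf\{\operatorname{tr}(QH^{-1})\mid v^TQv\ge[v]_x^2\ \text{for all }v\},$$

$$L(x)=9A^2\kappa(x),\qquad\eta(x)=\|\nabla\psi(x)\|_x^*,$$

where $Q$ is symmetric and $\|u\|_x^*=(u^TH^{-1}u)^{1/2}$. When $H$ is singular, put $T(x)=+\infty$. The point $x$ is *centered* if $H$ is nonsingular and $L(x)\eta(x)\le1/100$.

By Lemma 2.2, $\kappa\ge A^{-2}$. Hence $L\ge9$, and $\eta\le1/900$ at a centered point.

**Lemma 2.3.** *Let $H=\nabla^2\psi(x)$ be nonsingular and let $L(x)\|y-x\|_x\le1/4$. Then $y\in X$, the norms $[\,\cdot\,]_x$ and $[\,\cdot\,]_y$ agree within a factor $1.01$, and*

$$\pm(\nabla^2\psi(y)-H)\preceq L(x)\|y-x\|_x\,H.$$

Thus $L(x)$ acts as a local self-concordance constant. It is essential that $L$ is linear in $\kappa$, because Theorem 1.1 controls only a first moment. A direct bound on third derivatives would give $\kappa^{3/2}$.

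**Lemma 2.4.** *Let $H=\nabla^2\psi(x)$ be nonsingular and let $L(x)\eta(x)\le1/10$. Then:*

(i) *$\psi$ has a unique minimizer $z$, and $\|z-x\|_x\le2\eta(x)$, $\ \frac45H\preceq\nabla^2\psi(z)\preceq\frac65H$, $\ T(x)\le1.3\,T(z)$;*

(ii) *the Newton point $x^+=x-H^{-1}\nabla\psi(x)$ is centered, and $\kappa(x^+)\le1.14\,\kappa(x)$.*

Lemmas 2.1 to 2.4 are proved in Appendix A1.

### 2.2. Trajectory analysis at a fixed value of the parameter

Let $0<\sigma\le1$, let $c$ be uniformly distributed in the ball $|c|\le\sigma$, and put $f_c(x)=f(x)+c^Tx$. Then $f_c$ varies by at most $2$ on $X$. For $\tau\in\mathbb R$ define

$$\psi_\tau(x)=t(\tau)f_c(x)+\tfrac12\alpha(\tau)^2|x|^2+B(x),$$

where

$$t(\tau)=\nu e^{\max(\tau,0)},\qquad\alpha(\tau)=\begin{cases}e^{-\tau-1}&\tau\le-1\\-\tau&-1\le\tau\le0\\0&\tau\ge0.\end{cases}$$

For $\tau\ge0$, $\psi_\tau$ is $\phi(r,\cdot)/r$ for the objective $f_c$, with $r=1/t(\tau)$. The range $\tau<0$ serves only to bring the starting point $0$ to the trajectory.

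Since $t\ge\nu$, (4) gives, for $x\in X$, $y\in\bar X$ and $0\le s\le1/2$,

$$(tf_c+B)(x+s(y-x))-(tf_c+B)(x)\le4ts.\tag{5}$$

**Lemma 2.5.** *Let $z$ minimize $\psi_\tau$, and write $t=t(\tau)$, $\alpha=\alpha(\tau)$.*

(i) *$\alpha^2|z|^2\le3\nu$.*

(ii) *If $\alpha\le16\nu/\rho$, then $K(z)$ contains a ball of radius $\rho/(32t)$.*

(iii) *If $\alpha>16\nu/\rho$, then $|z|\le\rho/2$, and every $x$ with $|x|\le\rho/2$ has $\kappa(x)\le4$ and $T(x)\le4n$.*

*Proof.* If $\alpha>0$ then $t=\nu$. Stationarity, convexity of $f_c$ and (4) give

$$\alpha^2|z|^2=(\nu\nabla f_c(z)+\nabla B(z))^T(0-z)\le2\nu+\nu,$$

which is (i).

Suppose that $\alpha^2\le12\nu/\rho^2$. For $|y|\le\rho$ and $s=1/(10t)$, (5) and convexity of $|\cdot|^2$ give

$$\psi_\tau(z+s(y-z))-\psi_\tau(z)\le4ts+6\nu s\le1.$$

So $K(z)$ contains a ball of radius $\rho/(10t)$.

Suppose now that $\alpha^2>12\nu/\rho^2$, so that $|z|\le\rho/2$ by (i). Let $|x|\le\rho/2$ and $|v|\le\min\{\rho/(32\nu),1/(2\alpha)\}$. Apply (5) with $s=1/(16\nu)$ and $y=x\pm16\nu v$. The second difference of $\psi_\tau$ at $x$ along $v$ is at most $\frac12+\alpha^2|v|^2\le1$, so $v\in S(x)$. This completes (ii). In case (iii) it gives $[v]_x\le2\alpha|v|$ for all $v$, and we conclude with $\nabla^2\psi_\tau\succeq\alpha^2I$. □

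Let $T^*(\tau)$ be the value of $T$ at a minimizer of $\psi_\tau$. This is unambiguous, since a minimizer with a nonsingular Hessian is the only minimizer. As a function of $(\tau,c)$, it is continuous on the open set where it is finite.

**Theorem 2.1.** *For every $\tau$,*

$$\mathbb E\,T^*(\tau)\le\frac{3000\,A^2n^3}{\sigma\rho}.$$

*Proof.* By Lemma 2.5(iii) we may assume $\alpha\le16\nu/\rho$. Write $\psi_\tau(x)=\psi^0(x)-b^Tx$, where $\psi^0$ does not depend on $c$ and $b=-tc$ is uniform in a ball $U$ of radius $t\sigma$. The conjugate

$$\Psi(b)=\max_x\,(b^Tx-\psi^0(x))$$

is finite and convex. Let $z$ be a maximizer. By Sard's theorem applied to $\nabla\psi^0$, the matrix $\nabla^2\psi^0(z)$ is nonsingular for almost every $b$. These $b$ form an open set, on which $\nabla^2\Psi(b)=\nabla^2\psi^0(z)^{-1}$.

We compare $N(b)=S_\Psi(b)$ with $K(z)$. Let $h$ be the support function of $K(z)$, and put

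$$D^*(u)=\Psi(b+u)-\Psi(b)-u^Tz=\max_v\,(u^Tv-D_z(v)).$$

Clearly $D^*(u)\ge h(u)-1$. Moreover, $D^*(u)\le h(u)$ whenever $h(u)\le1$. Indeed, a vector $v\notin K(z)$ equals $sv'$ with $s>1$ and $D_z(v')=1$, so $u^Tv-D_z(v)\le s(h(u)-1)\le0$. Since $N(b)=\{u\mid D^*(u)+D^*(-u)\le1\}$, we obtain

$$h(u)+h(-u)\le1\ \Longrightarrow\ u\in N(b)\ \Longrightarrow\ h(u)+h(-u)\le3.\tag{6}$$

By Lemma 2.2, $K(z)\subset A\,S(z)$. The first implication in (6) then shows that the polar of $S(z)$ lies in $2A\,N(b)$. Therefore $[v]_z\le2A\max_{u\in N(b)}u^Tv$, and

$$T(z)\le4A^2\,\Theta(b)\quad\text{for almost every }b.$$

The second implication shows that all the sections $N(b)$ are bounded. For $b\in U$, together with Lemma 2.5(ii), it gives $|u|\le48t/\rho$ on $N(b)$. So Theorem 1.1 applies with $\delta=\sigma\rho/(48n)$, and $\mathbb E\,T^*(\tau)\le60A^2n^2/\delta$. □

### 2.3. Analysis of one iteration

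Let $0<\varepsilon\le1$. Define $\tau_0<0$ by $\alpha(\tau_0)=2\cdot10^4A^2\nu/\rho$, and put $\tau_1=\log(2/\varepsilon)$.

**Algorithm.** Start from $x=0$, $\tau=\tau_0$. While $\tau<\tau_1$:

1. From a Cholesky factorization of $\nabla^2\psi_\tau(x)$, compute a basis $h_1,\dots,h_n$ that is orthonormal for $\|\cdot\|_x$.
2. For each $j$, find the least $q_j\in\{1,2,4,\dots\}$ such that
$$\psi_\tau(x+h_j/q_j)+\psi_\tau(x-h_j/q_j)-2\psi_\tau(x)\le1.$$
Put $\mu=\sum q_j^2$ and $\theta=1/(500A^2\sqrt\nu\,\mu)$.
3. Increase $\tau$ by $\theta$, stopping at $0$ or at $\tau_1$ if one of these values would be passed.
4. Take one full Newton step on the new $\psi_\tau$.

For $\tau\ge0$ this is the usual short-step algorithm with the update $r\leftarrow e^{-\theta}r$. Step 2 only selects the size of the decrease.

We have $[h_j]_x\le q_j\le\max(1,2[h_j]_x)$. We also have $\kappa(x)\le\sum[h_j]_x^2\le T(x)$, by the Cauchy-Schwarz inequality and the identity $\sum h_j^TQh_j=\operatorname{tr}(QH^{-1})$. Hence

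$$\max(1,\kappa(x))\le\mu\le n+4T(x).\tag{7}$$

**Lemma 2.6.** *Let $x$ be centered for $\psi_\tau$. Let $\tau\le\tau'\le\tau+\theta$, with either $\tau'\le0$ or $\tau\ge0$. Then $x$ satisfies the hypothesis of Lemma 2.4 for $\psi_{\tau'}$, and $\mu\le n+8T^*(\tau')<\infty$.*

*Proof.* Unprimed quantities refer to $\psi_\tau$ and primed ones to $\psi_{\tau'}$. We claim that

$$\pm(\nabla^2\psi_{\tau'}-\nabla^2\psi_\tau)\preceq2\theta(\nabla^2\psi_\tau+I)\ \text{ on }X,\qquad\|\nabla\psi_{\tau'}(x)-\nabla\psi_\tau(x)\|_x^*\le4\theta\sqrt\nu.\tag{8}$$

If $\tau\ge0$, then $\psi_{\tau'}-\psi_\tau=s\,tf_c$ with $0\le s\le2\theta$. Also $\|t\nabla f_c(x)\|_x^*\le\eta+\sqrt\nu\le2\sqrt\nu$ by (4). This gives (8).

If $\tau<0$, then $\psi_\tau-\psi_{\tau'}=\frac s2|\cdot|^2$ with $0\le s\le2\theta\alpha\max(\alpha,1)$. Since $\nabla^2\psi_\tau\succe\alpha^2I$, the first part of (8) holds, and the norm in the second part is at most $2\theta\max(\alpha|x|,|x|)$. Now $|x|\le1$, and Lemmas 2.4(i) and 2.5(i) give $\alpha|x|\le\sqrt{3\nu}+2\eta\le2\sqrt\nu$. This proves the claim.

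As $X$ has diameter at most $1$, we have $|v|\le[v]_x$, and so $I\preceq\mu H$ by (7). Thus $\pm(H'-H)\preceq4\theta\mu H\preceq H/100$.

When $x\pm v\in X$, the second difference of $\psi_\tau$ at $x$ along $v$ is

$$\Delta=\int_{-1}^1(1-|s|)\,v^T\nabla^2\psi_\tau(x+sv)v\,ds.$$

By (8), $|\Delta'-\Delta|\le2\theta(\Delta+1)$. If one of $\Delta,\Delta'$ is at most $1$, the other is therefore at most $1.01$. So the norms $[\,\cdot\,]_x$ and $[\,\cdot\,]_x'$ agree within a factor $1.01$.

It follows that $\kappa'\le1.031\kappa$, that $T(x)\le1.04\,T'(x)$, and that

$$L'\eta'\le1.04\,L\,(\eta+4\theta\sqrt\nu)\le1.04\Big(\frac1{100}+\frac{36}{500}\Big)\le\frac1{10}.$$

Lemma 2.4(i) now gives $T(x)\le2T^*(\tau')<\infty$, and (7) finishes the proof. □

### 2.4. Complexity for the perturbed program

We can now prove the main theorem. The letter $C$ denotes absolute constants.

**Theorem 2.2.** *Assume H₁ to H₄, and let $c$ be uniform in the ball $|c|\le\sigma$, where $0<\sigma\le1$.*

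(i) *Almost surely the algorithm terminates, all its iterates lie in $X$, and its output satisfies $f_c(x)\le\min_{\bar X}f_c+\varepsilon$.*

(ii) *The number $\mathcal N$ of Newton steps satisfies*

$$\mathbb E\,\mathcal N\le C\,\frac{A^4n^3\sqrt\nu}{\sigma\rho}\,\log\frac{A\nu}{\rho\varepsilon}.$$

(iii) *Almost surely, for every $r\in\,]0,1/\nu]$, the function $f_c+rB$ has a unique minimizer $x(r)$ in $X$, with a positive definite Hessian. In particular $x(r)$ is differentiable on this interval.*

*Proof.* For $|y|\le\rho$, convexity and (4) give $\nabla\psi_{\tau_0}(0)^Ty\le3\nu$. So at the starting point $\eta\le3\nu/(\rho\,\alpha(\tau_0))$. By Lemma 2.5(iii), $L\le36A^2$ there, and the starting point is centered. By Lemmas 2.6 and 2.4(ii), every iterate is centered.

Consider an iteration that increases $\tau$ by the full amount $\theta$. Lemma 2.6 gives

$$\int_\tau^{\tau+\theta}(n+8T^*(\tau'))\,d\tau'\ge\theta\mu=\frac1{500A^2\sqrt\nu}.$$

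At most two iterations are shortened. Therefore

$$\mathcal N\le2+500A^2\sqrt\nu\int_{\tau_0}^{\tau_1}(n+8T^*(\tau))\,d\tau.$$

Since $\tau_1-\tau_0\le C\log(A\nu/(\rho\varepsilon))$, Tonelli's theorem and Theorem 2.1 give (ii). In particular $\mathcal N$ is almost surely finite.

At termination $t=2\nu/\varepsilon$. Let $z$ minimize $\psi_{\tau_1}$. For $y\in\bar X$, (4) gives

$$t(f_c(z)-f_c(y))\le t\nabla f_c(z)^T(z-y)=\nabla B(z)^T(y-z)\le\nu.$$

Also

$$t(f_c(x)-f_c(z))\le\|t\nabla f_c(x)\|_x^*\,\|x-z\|_x\le2\eta(\eta+\sqrt\nu)\le\nu.$$

This proves (i).

Finally, if the algorithm terminates, Lemma 2.6 shows that $T^*$ is finite on all of $[\tau_0,\tau_1]$. Applying this with $\varepsilon=1,\frac12,\frac13,\dots$ and using the implicit function theorem gives (iii). □

**Corollary 2.1.** *Let $f$ and the $g_i$ be convex polynomials of degree at most $d$, with $d\ge2$, and let their strictly feasible set $X$ satisfy H₄. Then*

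$$\mathbb E\,\mathcal N\le C\,\frac{d^8n^3\sqrt m}{\sigma\rho}\,\log\frac{dm}{\rho\varepsilon}.$$

*Proof.* Here $\beta=1$, $\nu=m$ and $A=24d^2$. □

**Remark 2.1.** We work in exact arithmetic and count Newton steps. Step 2 also needs values of $\psi_\tau$, including tests of membership in $X$. Initially $\kappa\le4$, and the proofs above show that $\kappa$ grows by a factor at most $1.2$ per iteration. Since $q_j\le\max(1,2\sqrt\kappa)$, a run uses $O(n\mathcal N^2)$ such values.

### 2.5. Complexity for the unperturbed program

Taking $\sigma=\varepsilon$ in Theorem 2.2 solves (1) itself to accuracy $2\varepsilon$, but at a cost proportional to $1/(\rho\varepsilon)$, up to a logarithm. Restarts make both dependences logarithmic. The reason is that a run with inner radius $\rho$ ends with a Hessian that certifies an inner radius of order $\sqrt\rho$ after rescaling.

**Theorem 2.3.** *Assume H₁ to H₄, and let $0<\varepsilon\le1$. There is a randomized method that almost surely returns $x\in X$ with $f(x)\le\min_{\bar X}f+\varepsilon$. It consists of runs of the algorithm, each in suitable affine coordinates and with one additional constraint. Its expected number of Newton steps is at most*

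$$C\,A^8n^6\nu^{5/2}\log(An\nu)\,\log\frac1{\rho\varepsilon}.$$

*For the programs of Corollary 2.1, this is $O\big(d^{16}n^6m^{5/2}\log(dnm)\log\frac1{\rho\varepsilon}\big)$.*

*Proof.* We use sets $Y$ of the form $X\cap\{|x|^2<R^2\}$ or $X\cap\{f<\ell\}$. With the corresponding constraint added, such a set satisfies H₁ to H₃ with the same $\beta$ and $M$, in any affine coordinates. In this proof $\nu$ therefore stands for $\beta(m+1)$, which changes only $C$. Put

$$\varrho=10^{-12}\nu^{-2}A^{-4}n^{-3}.$$

Call $Y$ *rounded* if we know affine coordinates in which it has diameter at most $1$ and contains the ball $|x|<\varrho$.

*One stage.* Let $Y$ be rounded, and let $F$ be a nonnegative multiple of $f$ that varies by at most $1$ on $Y$. Run the algorithm on $F$ and $Y$, with inner radius $\varrho$ and with perturbation size and accuracy both equal to $1/10$. Compute $\mu$ at the final point $x$.

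By Lemma 2.6 and Theorem 2.1, $\mathbb E\,\mu\le2.5\cdot10^5A^2n^3/\varrho$. Repeat the run with independent perturbations until

$$\mu\le10^6A^2n^3/\varrho.$$

Each run succeeds with probability at least $1/2$. By Wald's identity and Theorem 2.2, the stage takes an expected $CA^8n^6\nu^{5/2}\log(An\nu)$ steps.

At the end of the stage $t=20\nu$. Put $\mathcal E=\{y\mid\|y-x\|_x\le\mu^{-1/2}\}$. The following hold.

(a) $F(x)\le\inf_YF+0.2$. This follows from Theorem 2.2(i), since $c^Ty$ varies by at most $0.1$ on $Y$.

(b) $\mathcal E\subset Y$ and $F\le F(x)+0.25$ on $\mathcal E$. Indeed, if $y\in\mathcal E$ then $y-x\in S(x)$ by (7). Hence $y\in Y$ and
$$t(F_c(y)-F_c(x))\le t\nabla F_c(x)^T(y-x)+1\le\eta+\sqrt\nu+1\le3\nu.$$

(c) $Y$ has diameter at most $180\nu A$ for $\|\cdot\|_x$. Indeed, let $z$ be the exact minimizer and let $y\in Y$. By (5), $(y-z)/(4t)\in K(z)$, so $\|y-z\|_z\le80\nu A$ by Lemma 2.2. We conclude with Lemma 2.4(i).

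Now let $Y'$ contain $\mathcal E$ and have diameter at most $360\nu A$ for $\|\cdot\|_x$. In the coordinates $H^{1/2}(y-x)/(360\nu A)$, it has diameter at most $1$ and contains the ball about $0$ of radius

$$\frac1{360\nu A\sqrt\mu}\ge\frac{\sqrt\varrho}{10^6\nu A^2n^{3/2}}=\varrho.$$

So $Y'$ is rounded.

*Rounding $X$.* The set $Y=X\cap\{|x|<\rho\}$ is a ball, hence rounded. Given a rounded $Y=X\cap\{|x|<R\}$, perform a stage with $F=0$. In the original coordinates, $Y'=X\cap\{|x|<2R\}$ satisfies $Y\subset Y'\subset2Y$. By (b) and (c), $Y'$ is rounded. After $\lceil\log_2(1/\rho)\rceil$ stages, $X$ is rounded.

*Reducing the gap.* Put $\ell_0=f(0)+2$ and $Y_k=X\cap\{f<\ell_k\}$, so that $Y_0=X$. Suppose that $Y_k$ is rounded and that $f$ varies by at most $2^{-k}$ on it. Perform a stage with $F=2^kf$, and put

$$\ell_{k+1}=\min\{\ell_k,\ f(x)+0.3\cdot2^{-k}\}.$$

By (b) and (c), $Y_{k+1}$ is rounded. By (a), $f$ varies by at most $2^{-k-1}$ on it. Each $Y_k$ is a nonempty sublevel set, so $\inf_{Y_k}f=\min_{\bar X}f$. After $\lceil\log_2(1/\varepsilon)\rceil$ stages, the known center of $Y_k$ is the required point. □

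## 3. Conclusion

The robustness observed in [7] has a quantitative counterpart. For polynomial programs satisfying H₁, H₂ and H₄, the classical barrier can be followed efficiently after a random linear perturbation. No constraint qualification, strict complementarity, second order condition or self-concordance is assumed. Positive definiteness of the Hessian along the whole trajectory becomes an almost sure conclusion.

The results have limits. Hypothesis H₂ makes the barrier convex, so the nonconvex cusps of [7] are not covered, and we say nothing about differentiability at $r=0$. For analytic data the constant $M$ is not explicit. The exponents have not been optimized, and the bounds are not meant to compete with cutting plane methods. It would be interesting to close the gap between $\sigma^{-1/6}$ and $\sigma^{-1}$, and to treat long-step versions of the algorithm, whose iterates leave the neighborhood of the trajectory.

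## Appendix A1: Proof of Lemmas 2.1 to 2.4

*Proof of Lemma 2.1.* A univariate polynomial $h$ of degree at most $d$ satisfies Markov's inequality $\max_{[0,1]}|h'|\le2d^2\max_{[0,1]}|h|$. Iterating it gives the first statement.

For analytic data, write $p\in\mathcal V$ as a combination of the finitely many generators, with coefficient vector $\xi$. By homogeneity we may take $|\xi|=1$. The directional derivatives $F_j(\xi,x,e)=\partial_e^jp(x)$ are analytic near the compact set $Z=\{|\xi|=|e|=1,\ x\in\bar X\}$.

Rings of analytic germs are Noetherian. So near each point of $Z$, some $F_J$ is a combination of $F_0,\dots,F_{J-1}$ with analytic coefficients. Applying $\partial_e$ shows that the same holds for every larger $J$. By compactness, there are $J\ge5$ and $C_1$ with $|F_J|\le C_1\sum_{j<J}|F_j|$ on $Z$.

For a segment of length $\ell\le1$, put $m_j=\max_{[0,1]}|h^{(j)}|$. Then $m_J\le C_1\ell\sum_{j<J}m_j$. Taylor's formula and the equivalence of norms on polynomials of degree less than $J$ give $m_j\le C_2(m_0+m_J)$ for $j<J$. If $\ell$ is below a fixed $\ell_0$, these inequalities imply $m_J\le m_0$, and so $m_j\le2C_2m_0$. A longer segment can be cut into a bounded number of equal pieces shorter than $\ell_0$. □

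*Proof of Lemma 2.2.* Put $w=v/(3\beta)$, and define

$$u_i(s)=\frac{g_i(x+sw)}{g_i(x)}-1,\qquad a_i(s)=-\log(1+u_i(s)),$$

$$\chi(u)=u-\log(1+u),\qquad\omega(a)=e^{-a}-1+a.$$

Then $\chi(u_i)=\omega(a_i)$, and

$$D_x(sw)=\pi(s)+\sum_i\chi(u_i(s)),\tag{9}$$

where $\pi$ is the restriction to the line of an element of $\mathcal V$, with $\pi(0)=0$. The same is true of every linear combination of the $u_i$. So H₃ also applies to the vector $u=(u_i)$ with the Euclidean norm.

*Bounds on $[0,1]$.* By convexity, $D_x(sw)\le1/(3\beta)$ there. Concavity of $(1+u_i)^{1/\beta}$ gives $e^{-a_i(s)/\beta}\le1-sa_i'(0)/\beta$, that is,

$$a_i(s)-sa_i'(0)\ge\beta\,\omega(a_i(s)/\beta).$$

Since $p$ is convex, the left sides sum to at most $D_x(sw)$. Hence $\omega(a_i/\beta)\le1/3<\omega(1)$, and $a_i/\beta<1$. As $\omega(a)\ge a^2/3$ for $a\le1$, we get $\sum a_i^2\le1$.

For $|a|\le1$ we have $|e^{-a}-1|\le2|a|$ and $0\le\omega(a)\le a^2$. With (9), this yields

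$$|u(s)|\le2,\qquad|\pi(s)|\le1\qquad(0\le s\le1).\tag{10}$$

*Derivatives at $0$.* By H₃, $|u^{(k)}(0)|\le2M^k$ and $|\pi^{(k)}(0)|\le M^k$ for $k\le4$. The second derivative of (9) at $0$ is $\pi''+|u'|^2\le5M^2$. The fourth is

$$\pi^{(4)}+\sum_i\big(6(u_i')^4-12(u_i')^2u_i''+3(u_i'')^2+4u_i'u_i'''\big),$$

of absolute value at most $(1+96+96+12+16)M^4\le(4M)^4$. Since $v=3\beta w$, the first two assertions follow.

*The opposite direction.* Let $0<s_0\le1/(4M)$ be such that $x-s_0w\in X$, and let $h$ be $\pi$ or $u$. On $J=[-s_0,1]$, H₃ gives $|h'|\le M\max_J|h|$. Since $h(0)=0$, we have $|h|\le\frac14\max_J|h|$ on $[-s_0,0]$. The maximum over $J$ is therefore attained on $[0,1]$. By (10), $|\pi|\le1/4$ and $|u|\le1/2$ on $[-s_0,0]$.

In particular no $g_i$ approaches $0$ on this segment, so by H₁ we may take $s_0=1/(4M)$. As $\chi(u)\le u^2$ for $|u|\le1/2$, (9) gives $D_x(-v/A)\le1/2$. By convexity, $D_x(v/A)\le1/2$. Hence $v/A\in S(x)$. □

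*Proof of Lemma 2.3.* Write $\kappa=\kappa(x)$. Since $\sqrt\kappa\ge1/A$ and $A\ge12$,

$$[y-x]_x\le\sqrt\kappa\,\|y-x\|_x\le\frac1{36A^2\sqrt\kappa}\le\frac1{432}.$$

So $y\in X$, and Lemma 1.1 gives the comparison of norms.

Let $[h]_x=[v]_x=1$, and put $k(s)=h^T\nabla^2\psi(x+sv)h\ge0$ for $|s|\le1/8$. By Lemmas 1.1 and 2.2, the quartic form $F(e)=D^4\psi(x+sv)[e,e,e,e]$ satisfies $|F(e)|\le(3A/2)^4[e]_x^4$. The polarization identity

$$12k''(s)=F(h+v)+F(h-v)-2F(h)-2F(v)$$

gives $|k''|\le3(3A/2)^4\le18A^4$. Therefore

$$|k(s)-k(0)-k'(0)s|\le9A^4s^2.$$

We have $1/\kappa\le k(0)\le A^2$, so we may take $s=\pm\sqrt{k(0)}/(3A^2)$. Nonnegativity of $k$ then gives $|k'(0)|\le6A^2\sqrt{k(0)}$. Thus

$$|k(s)-k(0)|\le(2\xi+\xi^2)k(0),\qquad\xi=\frac{3A^2|s|}{\sqrt{k(0)}}.$$

Choose $v$ and $s$ so that $y=x+sv$. Then $\xi\le3A^2\kappa\|y-x\|_x=\frac13L(x)\|y-x\|_x\le1$, and $2\xi+\xi^2\le L(x)\|y-x\|_x$. Since $h$ is arbitrary, the lemma follows. □

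*Proof of Lemma 2.4.* Write $\eta=\eta(x)$ and $\zeta=L(x)\eta\le1/10$. We may assume $\eta>0$.

(i) On the ellipsoid $\|y-x\|_x\le2\eta$, Lemma 2.3 gives $\frac45H\preceq\nabla^2\psi(y)\preceq\frac65H$. On its boundary, the radial derivative of $\psi$ is at least $-\eta+\frac85\eta>0$. So the ellipsoid contains a minimizer $z$, which is unique because the Hessian is nonsingular there. The comparison of norms gives $T(x)\le1.01^2\cdot\frac65\,T(z)\le1.3\,T(z)$.

(ii) Put $e=x^+-x$, so that $\|e\|_x=\eta$ and

$$\nabla\psi(x^+)=\int_0^1(\nabla^2\psi(x+se)-H)e\,ds.$$

By Lemma 2.3, $\|\nabla\psi(x^+)\|_x^*\le\zeta\eta/2$ and $\nabla^2\psi(x^+)\succeq0.9H$. Hence $\eta(x^+)\le0.53\,\zeta\eta$ and $\kappa(x^+)\le1.01^2\kappa(x)/0.9\le1.14\,\kappa(x)$. It follows that $L(x^+)\eta(x^+)\le\zeta^2\le1/100$. □

## Appendix A2: An example requiring many short steps

Consider the program

$$\begin{cases}\min\ x_2+c^Tx\\ \text{s.t.}\quad g(x)=(x_1-x_2^2/2)^4+x_2^2-x_2\le0.\end{cases}\tag{11}$$

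Write $y=x_2$, $z=x_1-y^2/2$ and $s=-g=y-y^2-z^4$.

The set $X=\{g<0\}$ lies between the graphs $x_1=y^2/2\pm(y-y^2)^{1/4}$, $0<y<1$. The second derivative of $(y-y^2)^{1/4}$ is at most $-\sqrt2$, so $X$ is convex. On $X$ we have $4|z|^3\le\sqrt2$, and

$$\nabla^2g=12z^2\nabla z\nabla z^T+(2-4z^3)e_2e_2^T\succeq0.$$

So H₁ to H₃ hold with $\beta=1$, and H₄ holds after a fixed translation and scaling. The function $\phi(r,\cdot)$ is convex, analytic and tends to $+\infty$ at the boundary, so $x(r)$ is unique.

**Proposition A2.1.** *Let $0<\sigma\le1/4$ and $|c|\le\sigma$. Consider a polygonal line in $X$ from $x(1)$ to $x(1/20)$. Suppose that each of its points $x$ satisfies $\nabla^2B(x)\preceq2\nabla^2B(x(r))$ for some $r\in[1/20,1]$. Then it has at least $\sigma^{-1/6}/308$ segments.*

*Proof.* Put $t=1/r\in[1,20]$. In the variables $(z,y)$, the trajectory satisfies

$$4z^3=-tc_1s,\qquad tks=1-2y,\qquad\text{where }k=1+c_2+c_1y\in[1/2,3/2].$$

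Hence $y<1/2$, $ts\le2$ and $|z|^3\le\sigma/2\le1/8$. If $y\le1/4$ then $s\ge1/60$. If $y>1/4$ then $s\ge\frac3{16}-\frac1{16}=\frac18$.

At $t=20$ we have $s\le1/10$, so $y\le1/4$. At $t=1$ we have $1-2y\le\frac32y$, so $y\ge2/7$. The line must therefore change $y$ by at least $1/28$.

Next,

$$\frac{\partial^2B}{\partial x_1^2}=\frac{12z^2}{s}+\frac{16z^6}{s^2}.$$

This is at least $48z^2$ on $X$. On the trajectory, it is at most $720\sigma^{2/3}+400\sigma^2\le1120\sigma^{2/3}$. Hence $|z|\le7\sigma^{1/3}$ on the whole line.

On a segment along which $y$ changes by $\Delta y$, the sum of the values of $z$ at the ends, minus twice its value at the midpoint, is $-(\Delta y)^2/4$. Thus $|\Delta y|\le11\sigma^{1/6}$, and the result follows. □

For $c=(2^{-k},0)$ with $k\ge2$, the number of segments is exponential in the length of the data. For $c=0$, no such line exists.
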